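\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\route}{\textsc{SubmodRoute}}
\newcommand{\grow}{\textsc{Grow}}
\newcommand{\bandit}{\textsc{BanditSmooth}}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\inm}{in}
\DeclareMathOperator{\tom}{to}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{The Optimal Regret of Differentially Private\\ Online Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

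\begin{abstract}
We study online submodular minimization over $n$ elements and $T$ rounds under pure $\eps$-differential privacy, and improve both regret bounds of Cardoso and Cummings.

Our main result settles the full information problem up to logarithmic factors. For functions fixed in advance, the optimal expected regret is $\tilde\Theta(\min\{T,\sqrt{nT}+n/\eps\})$, and approximate privacy allows nothing better. The algorithm bounds each function from below by a modular function plus a graph cut. It uses these graphs to grow a network privately, and it adds noise to flows in that network. Its running time is exponential in $n$.

Under bandit feedback we obtain expected regret $\tilde O((n^2+n^{3/2}/\eps)^{1/3}T^{2/3})$, again with pure privacy. This is nontrivial after about $n^2+n^{3/2}/\eps$ rounds, where earlier methods need about $n^3/\eps$.
\end{abstract}

\section{Introduction}

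An online learner that serves one person per round can reveal that person's data through all of its later decisions. We ask how much regret it costs to prevent this when the decisions are sets and the costs are submodular.

A function $f:2^{[n]}\to[-M,M]$ is \emph{submodular} if $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$ for all $S,S'$. In \emph{online submodular minimization}, submodular functions $f_1,\dots,f_T$ are fixed in advance. In round $t$ the learner picks $S_t\subseteq[n]$ and pays $f_t(S_t)$. It then sees all of $f_t$ (\emph{full information}) or only the number $f_t(S_t)$ (\emph{bandit feedback}). Its performance is measured by
\[
\Reg(T)=\sum_{t=1}^T f_t(S_t)-\sum_{t=1}^T f_t(S^*),\qquad S^*\in\arg\min_{S\subseteq[n]}\sum_{t=1}^T f_t(S).
\]

\begin{definition}[Differential privacy \cite{DMNS}]
A learner is $(\eps,\delta)$-differentially private if, for any two input sequences that differ in one function, the resulting laws $p,p'$ of $(S_1,\dots,S_T)$ satisfy $p(\mathcal E)\le e^\eps p'(\mathcal E)+\delta$ for all events $\mathcal E$. The case $\delta=0$ is called $\eps$-differential privacy, or pure privacy.
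\end{definition}

\paragraph{Motivating Example.} Cardoso and Cummings \cite{CC18}, who introduced the private problem, consider a retailer that shows each customer a bundle of complementary products. Even without complementarities, a private retailer needs about $1/\eps$ customers per product to learn what to show. We prove that with full information, arbitrary complementarities raise this price by logarithmic factors only.

\subsection{Our Results and Techniques}

Throughout, $0<\eps\le1$, and $\tilde O$ hides powers of $\log T$. We take $M=1$, since all regret bounds scale linearly in $M$.

\begin{theorem}[Informal]\label{t.one}
With full information, an $\eps$-differentially private learner can guarantee
\[
\E[\Reg(T)]=\tilde O\Big(\sqrt{nT}+\frac n\eps\Big).
\]
Every $(\eps,\eps/10)$-differentially private learner has worst-case expected regret $\Omega(\min\{T,\sqrt{nT}+n/\eps\})$.
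\end{theorem}

The usual approach adds independent noise to each coordinate of a sum of subgradients. If the costs penalize separating two elements, such noise keeps separating them, and the learner pays in every round. The noise on strongly linked elements therefore has to be correlated, but the links are themselves private.

Our solution has three parts. First, we show that the damage noise does to a submodular function is certified by a graph whose cut function lies below it, up to a modular term. Second, we feed these graphs to a private procedure that maintains a sparse network. Third, we route the linear parts of the costs through the network and keep noisy counters on its edges. Elements joined by high capacity have nearly equal routes, so they receive nearly equal noise. Beyond $\tilde O(\sqrt{nT}+n/\eps)$, the learner pays only for network edges cut by $S^*$, and $S^*$ pays at least as much in the graph cuts.

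\begin{theorem}[Informal]\label{t.two}
With bandit feedback, an $\eps$-differentially private learner can guarantee
\[
\E[\Reg(T)]=\tilde O\Big(\big(n^2+n^{3/2}/\eps\big)^{1/3}\,T^{2/3}\Big).
\]
\end{theorem}

Here each gradient estimate is a private scalar times a public vector. Shaping the noise to these vectors makes it smaller than Laplace noise by a factor of about $\sqrt n$.

These are results about attainable regret. The algorithm of Theorem~\ref{t.one} takes time exponential in $n$, and its logarithmic factors are large. We do not claim that Theorem~\ref{t.two} is optimal.

\subsection{Related Work}

Without privacy, Hazan and Kale \cite{HK} obtain regret $O(\sqrt{nT})$ with full information and $O(nT^{2/3})$ with bandit feedback. The private bounds of \cite{CC18} are $\tilde O(n^{3/2}\sqrt T/\eps)$ and $\tilde O(n^{3/2}T^{3/4}/\eps)$. The conference version \cite{CC19} improves them to $\tilde O(n\sqrt T/\eps)$ and $\tilde O(n^{3/2}T^{2/3}/\eps)$.

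Later full information results apply through the Lov\'asz extension, or by treating the $2^n$ sets as experts. Under approximate privacy they give $\tilde O(n^{3/4}\sqrt{T/\eps})$ \cite{Kai} and $\tilde O(\sqrt{nT}+nT^{1/3}/\eps^{2/3})$ \cite{AKLT}. At $T=n/\eps^2$ the latter is $(n/\eps)^{4/3}$, whereas our bound is $n/\eps$. Under pure privacy, Li and Ye \cite{LY} give $\tilde O(n\sqrt{T/\eps}+n^2/\eps)$.

Closest to our main result are two works with an additive privacy cost. Agarwal and Singh \cite{AS} treat linear losses. Asi et al.\ \cite{AFKKST} obtain $\sqrt T+1/\eps$ for experts, up to powers of $\log T$ and of the logarithm of the number of experts. Here the latter are powers of $n$; for instance, their bound for Lipschitz losses in dimension $d$ is $\tilde O(d^2\sqrt T+d^5/\eps)$. Theorem~\ref{t.one} has the optimal power of $n$ in both terms.

For bandit feedback, the benchmark is $\tilde O(n^{3/2}\sqrt{T/\eps})$, the rate given by applying the batching method of \cite{ART} to the convex bandit rate of \cite{BJLR}. Theorem~\ref{t.two} is better for $T$ up to about $\min\{n^5/\eps^3,n^6/\eps\}$, and worse for longer horizons.

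We borrow several ideas. Routing on random trees follows R\"acke \cite{Rac}, and exponential potentials on congestions are used for maximum flow by Sherman \cite{She}. The privacy argument for our network adapts the set cover analysis of Gupta et al.\ \cite{GLMRT}, with subsampling as in Ghazi et al.\ \cite{Gha}. Its accuracy analysis uses the standard fact that minimal dense subgraphs expand, the girth bound for spanners \cite{ADDJS}, and Cohen's least-element lists \cite{Coh}. Static private expander decompositions appear in \cite{Aam}. Global approximation of submodular functions by graph cuts loses polynomial factors \cite{Dev}; our Lemma~\ref{l.minorant} is local, and closer in spirit to the flow--cut gaps of \cite{CKRV}. In the bandit setting, smoothing goes back to \cite{FKM} and is combined with threshold rounding in \cite{FBS}. Noise adapted to a known query matrix originates with Hardt and Talwar \cite{HT}, and \cite{Fit,Pure} contain recent constructions related to Lemma~\ref{l.noise}.

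\section{Preliminaries}

Let $L=\lceil\log_2T\rceil+1$ and $N=n+2$. For the upper bounds we assume that $T\ge2N$ and that $T$ exceeds a large absolute constant, since otherwise $\Reg(T)\le2T$ suffices. We write $g(U)=\sum_{i\in U}g_i$ and $\{x>\tau\}=\{i:x_i>\tau\}$. For weights $w$ on unordered pairs, $w(\partial U)$ is the weight of the pairs with exactly one element in $U$, and $\ip wD=\sum_{\{i,j\}}w_{ij}D(i,j)$.

\subsection{Submodular Functions}

For a submodular $F$ on a ground set $V$, the \emph{base polytope} $B(F)$ consists of all $g\in\R^V$ with $g(U)\le F(U)-F(\emptyset)$ for every $U$, with equality at $U=V$. The \emph{Lov\'asz extension} is $\hat F(x)=\max_{g\in B(F)}\ip gx$. We use these standard facts \cite{Fuj}.
\begin{itemize}
\item[(S1)] $\hat F(x)-\hat F(x')=\int_\R\big(F(\{x>\tau\})-F(\{x'>\tau\})\big)\,d\tau$.
\item[(S2)] For each $x$, a single greedy vertex $h^x\in B(F)$ maximizes $\ip\cdot v$ for every $v$ obtained by applying a nondecreasing function to the coordinates of $x$.
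\item[(S3)] Every edge of $B(F)$ is parallel to some $e_i-e_j$.
\item[(S4)] Since $\|g\|_1=2g(\{g>0\})-g(V)$, we have $\|g\|_1\le4$ on $B(F)$ when $|F|\le1$.
\end{itemize}

\subsection{Oblivious Routing}

Let $V=[n]\cup\{\top,\bot\}$. A \emph{network} is a multigraph on at most $2T$ vertices in which $V$ lies in one component. It has a special edge $\top\bot$ of length zero. Every other edge $e$ has a capacity $K_e>0$ and length $1/K_e$. Let $d$ be the shortest-path distance. An \emph{arc} is an edge with an orientation, and a flow takes opposite values on the two arcs of an edge. Sums over edges or arcs omit the special edge.

\begin{lemma}\label{l.route}
There is $\sigma=\Theta(L^2)$ such that every network has unit flows $P_i$ from $i$ to $\bot$, for $i\in V$, with $P_\bot=0$, with $P_\top$ supported on the special edge, and with
\[
|P_i(e)|\le1,\qquad \sum_e\frac{|P_i(e)-P_j(e)|}{K_e}\le\sigma\,d(i,j).
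\]
\end{lemma}
\begin{proof}
Every connected weighted graph on $m$ vertices has a distribution over spanning trees that stretches each distance by $O(\log^2m)$ in expectation \cite{ABN}. Apply this to the component of $V$ with the special edge contracted, and put that edge back into each tree. Let $P_i$ be the average of the tree paths from $i$ to $\bot$. In each tree, the difference of two such paths is the path from $i$ to $j$, so the bound follows by convexity.
\end{proof}

\subsection{Tools from Differential Privacy}

\emph{Tree-based aggregation} \cite{CSS,DNPR} receives one vector per round. When a dyadic interval of rounds ends, it releases the sum over that interval plus noise. Each round lies in at most $L$ intervals, and each prefix is a disjoint union of at most $L$ intervals.

With independent Laplace noise of scale $b$ in each coordinate, changing one input by $r$ in $\ell_1$ changes the joint density of the releases by a factor of at most $e^{Lr/b}$. As in \cite{AS}, we pad prefix sums with fresh noise. Each coordinate's error $\xi$ is then a sum of exactly $L$ independent Laplace variables, so its law is the same in every round. Since $\E e^{|\xi|/(2b)}\le2^L$,
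\begin{equation}\label{e.tail}
\Pr[|\xi|>20Lb]\le T^{-9},\qquad\text{and}\qquad \E e^{|\xi|}\le2\ \text{ if }2Lb\le1.
\end{equation}

\section{Full Information Setting}

This section presents \route. We describe its two components, then the algorithm, and then its guarantees.

\paragraph{From functions to graphs.} We first remove the constraint $x\in[0,1]^n$. For $U\subseteq V$ and $S=U\cap[n]$, let
\begin{align*}
F_t(U)={}&f_t(S)-f_t(\emptyset)-\one[\bot\in U]\big(f_t([n])-f_t(\emptyset)\big)\\
&+2\cdot\one[\top\notin U,\ S\ne\emptyset]+2\cdot\one[\bot\in U,\ S\ne[n]].
\end{align*}
Up to modular terms, the last two indicators say that $U$ meets $[n]\cup\{\top\}$ and that $U$ does not contain $[n]\cup\{\bot\}$. Both are submodular. Hence $F_t$ is submodular, $F_t(\emptyset)=F_t(V)=0$, and $F_t\le6$. We call such a function \emph{normalized}.

If $U$ contains both or neither of $\top,\bot$, then $F_t(U)\ge0$. If it contains $\top$ but not $\bot$, then $F_t(U)=f_t(S)-f_t(\emptyset)$. Put $U^*=S^*\cup\{\top\}$. By (S1), every $x\in\R^V$ with $x_\top=1$ and $x_\bot=0$ satisfies
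\begin{equation}\label{e.round}
\int_0^1f_t(\{x>\tau\}\cap[n])\,d\tau-f_t(S^*)\le\hat F_t(x)-F_t(U^*).
\end{equation}

The next lemma is the central use of submodularity. Proofs omitted from the main text are in the appendix.

\begin{lemma}[Local graph minorant]\label{l.minorant}
There is $\Gamma=\Theta(L^2)$ with the following property. For every normalized $F$, every $x\in\R^V$ and every pseudometric $D\le T^2$ on $V$, there are $g\in B(F)$ and pair weights $w\ge0$, with $\|g\|_1,\|w\|_1\le12$, such that:
\begin{itemize}
\item[(i)] $g(U)+w(\partial U)\le F(U)$ for all $U\subseteq V$;
\item[(ii)] $\hat F(x')\le\ip g{x'}+6\Gamma\ip wD+1/T$ whenever $|(x'-x)_i-(x'-x)_j|\le D(i,j)$ for all $i,j$.
\end{itemize}
\end{lemma}

\paragraph{Parameters.} For absolute constants $C_1$ and $C_2$, set
\begin{gather*}
q=\frac\eps7,\qquad\rho=16L,\qquad\theta=32L,\qquad\kappa=C_1L^5,\qquad\beta=\frac1{(\kappa+6)(\kappa+4+4L)},\\
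\alpha=\frac\beta{12\Gamma},\qquad\lambda=\frac{C_2L^{26}}\eps+L^7\sqrt{\frac Tn},\qquad b=\frac{432\,\sigma L}{\beta\lambda\eps}.
\end{gather*}
We fix $C_1$ in Lemma~\ref{l.network}. Since $\beta=\Theta(L^{-10})$ and $\alpha=\Theta(L^{-12})$, we can then take $C_2$ so large that
\begin{equation}\label{e.param}
\theta(2\sigma+3)\frac{12}{q\lambda}\le\frac14,\qquad 20Lb\le\frac\alpha4.
\end{equation}

\paragraph{Growing the network.} The initial network has the special edge and a \emph{ground edge} $\{i,\bot\}$ of capacity $\lambda$ for each $i\in[n]$. These edges are permanent. All other edges are called \emph{created}. Every edge has a secret \emph{load}, initially zero.

In round $t$, the procedure \grow{} receives pair weights $\tilde w_t\ge0$ with $\|\tilde w_t\|_1\le12/q$. It first performs an \emph{arrival step}, using the current distances $d$ and flows $P_i$. It adds $\sum_{\{u,v\}}\tilde w_{t,uv}|P_u(e)-P_v(e)|$ to the load of each edge $e$. For each pair with $d(u,v)>2^{-L}/\lambda$, it also records an \emph{item} $\{u,v\}$ of \emph{mass} $\tilde w_{t,uv}$, possibly zero. The item's \emph{scale} is the unique $\Lambda\in\{2^{j+1}\rho\lambda:0\le j\le L\}$ with
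\begin{equation}\label{e.scale}
2\rho/\Lambda<d(u,v)\le4\rho/\Lambda.
\end{equation}
Such a scale exists because $d\le2/\lambda$ on $V$.

Then \grow{} repeatedly draws and executes one of the moves below, until it draws Stop. Each draw uses the exponential mechanism \cite{MT}, with probabilities proportional to $\exp(\theta\cdot\text{score})$. An item can be \emph{spent} once on a star and, separately, once on a shortcut.
\begin{itemize}
\item \textbf{Stop} has score $0$.
\item \textbf{Star}$(\Lambda,A)$, for $A\subseteq V$ with $|A|\ge2$. Let $\inm_\Lambda(A)$ be the mass of the scale-$\Lambda$ items inside $A$ that are not yet spent on a star. The score is $\inm_\Lambda(A)/\Lambda-|A|\log_2|A|$. The move spends these items and creates a new vertex, the \emph{hub}. It joins the hub to each member of $A$ by a \emph{spoke} of capacity $\Lambda$.
\item \textbf{Shortcut}$(\Lambda,v,z)$, for $v,z\in V$, is available when $d(v,z)>\rho/\Lambda$. A scale-$\Lambda$ item $\{u,v\}$ \emph{qualifies} if it is not yet spent on a shortcut, and $u$ is joined to $z$ by a simple path of at most $\rho$ spokes of capacity $\Lambda$, all present both at the item's arrival and now. The path may be empty. Let $\tom_\Lambda(v,z)$ be the qualifying mass, defined whether or not the move is available. The score is $\tom_\Lambda(v,z)/\Lambda-2$. The move spends the qualifying items, adds each one's mass to the load of every spoke on one such path, and creates an edge $\{v,z\}$ of capacity $\Lambda$.
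\item \textbf{Delete}$(e)$, for a created edge $e$ that is present, has score $\load(e)/K_e-\kappa$ and removes $e$.
\end{itemize}
A move is withheld if it would bring the number of edges ever created above $T$. There are therefore at most $3T$ draws in all. Paths, flows and the pair $(g,w)$ of Lemma~\ref{l.minorant} are selected by fixed deterministic rules that do not look at masses or loads.

\paragraph{The learner.} We reserve $2(n+T)\le3T$ counters, one for each arc that may ever exist. Let $\psi(s)=\min\{1,T^{-3}e^{-s}\}$. Given the flows $P_{t,i}$ of round $t$, which vanish on absent arcs, define
\[
X_t(y)_i=P_{t,i}(\top\to\bot)+\sum_ay_aP_{t,i}(a).
\]
For every $y$ we have $X_t(y)_\top=1$ and $X_t(y)_\bot=0$. The algorithm keeps two independently noised copies of the counters. The first determines all updates. The second is used only to choose $S_t$, so its noise never influences the counters.

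\begin{algorithm}[ht]
\caption{\route}
\begin{algorithmic}
\State Start two independent tree-based aggregators with Laplace scale $b$.
\For{$t=1,\dots,T$}
\State Compute the flows $P_{t,i}$ of Lemma~\ref{l.route} in the current network.
\State Read the noisy sums $s_t+\xi_t$ and $s_t+\xi'_t$, where $s_{t,a}=\sum_{r<t}\ell_{r,a}/(\beta K_a)$.
\State Set $y_{t,a}=\psi(s_{t,a}+\xi_{t,a})$ and $y'_{t,a}=\psi(s_{t,a}+\xi'_{t,a})$.
\State Draw $\tau_t$ uniformly from $[0,1]$, play $S_t=\{X_t(y'_t)>\tau_t\}\cap[n]$, and observe $f_t$.
\State Set $D_t(i,j)=\alpha\sum_ay_{t,a}|P_{t,i}(a)-P_{t,j}(a)|$.
\State Obtain $(g_t,w_t)$ from Lemma~\ref{l.minorant} applied to $F_t$, $X_t(y_t)$ and $D_t$.
\State Set $c_{t,a}=\sum_{\{i,j\}}w_{t,ij}|P_{t,i}(a)-P_{t,j}(a)|$ and $\ell_{t,a}=\sum_ig_{t,i}P_{t,i}(a)+\beta c_{t,a}$.
\State Pass $(\ell_{t,a}/(\beta K_a))_a$ to both aggregators, with zeros for absent arcs.
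\State Draw a secret coin $\omega_t\sim\mathrm{Bernoulli}(q)$ and run \grow{} on $\tilde w_t=\omega_tw_t/q$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $d(i,\bot)\le1/\lambda$, Lemmas~\ref{l.route} and~\ref{l.minorant} give, in every execution,
\begin{equation}\label{e.sens}
|\ell_{t,a}|\le36,\qquad\sum_a\frac{|\ell_{t,a}|}{\beta K_a}\le\frac{72\sigma}{\beta\lambda}.
\end{equation}

\begin{theorem}[Privacy guarantee]
\route{} is $\eps$-differentially private.
\end{theorem}
\begin{proof}
Consider the transcript of all moves drawn and all releases of both aggregators, including the padding. The sets $S_t$ are a randomized function of it. Fix a transcript. It determines the networks, the flows, $y_r$ and $D_r$, so $(g_r,w_r)$ depends on the input only through $f_r$. It also determines the available moves, the scale of each item, and when and along which path the item is spent.

By the chain rule, the density of the transcript is a product of three factors: one for each aggregator, and the product $\Pi$ of the probabilities of the draws, averaged over the coins $\omega$. Now change $f_t$. By \eqref{e.sens} and the choice of $b$, each aggregator's factor changes by at most $e^{\eps/3}$.

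Fix all coins except $\omega_t$, and let $\Pi_0,\Pi_1$ be the values of $\Pi$ for $\omega_t=0,1$. The value $\Pi_0$ does not depend on $f_t$. Switching $\omega_t$ to $1$ can only increase scores, and hence can only increase the normalizing constants. Consider the total increase in the scores of the moves actually drawn. Per unit of $\|\tilde w_t\|_1$, stars contribute at most $1/\lambda$, because an item that counts toward a drawn star is spent. The same holds for shortcuts. Each edge is deleted at most once, so deletions contribute at most the total increase in $\sum_e\load(e)/K_e$. Per unit, this is at most $2\sigma/\lambda$ from the arrival step and $\rho/\Lambda\le1/\lambda$ from a shortcut. By \eqref{e.param}, $\Pi_1\le e^{1/4}\Pi_0\le2\Pi_0$.

Thus $(1-q)\Pi_0+q\Pi_1$ lies between $(1-q)\Pi_0$ and $(1+q)\Pi_0$ for every $f_t$. Averaging over the other coins, the third factor changes by at most $(1+q)/(1-q)\le e^{\eps/3}$.
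\end{proof}

\begin{theorem}[Regret guarantee]\label{t.regret}
For every fixed sequence of submodular functions $f_t:2^{[n]}\to[-1,1]$, \route{} satisfies
\[
\E[\Reg(T)]=O\Big(L^5\sqrt{nT}+L^{24}\,\frac n\eps\Big).
\]
\end{theorem}

\subsection{Regret Analysis of \route}

We need two properties of the network: its total normalized load is nearly linear in $n$, and its cuts are dominated by those of the input graphs. The next three lemmas hold even if the weights $\tilde w_t$ are chosen adaptively.

Call a drawn Star$(\Lambda,A)$ \emph{accurate} if, for every $S\subset A$ with $|S|\le|A|/2$, it spends mass at least $\Lambda|S|$ between $S$ and $A\setminus S$. Call any other drawn move accurate if its score is within $1/4$ of the largest available score. A moment of the execution is \emph{clean} if all earlier draws were accurate.

\begin{lemma}\label{l.clean}
With probability at least $1-T^{-2}$, all draws are accurate. At every clean moment, for all $\Lambda,v,z$, all nonempty $A$, and all created edges $e$,
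\[
\inm_\Lambda(A)\le\Lambda\big(|A|\log_2|A|+\tfrac12\big),\qquad\tom_\Lambda(v,z)\le\tfrac52\Lambda,\qquad\load(e)\le(\kappa+4)K_e.
\]
Moreover, each shortcut has spent mass at least its capacity, and each deleted edge has $\load(e)\ge(\kappa-1)K_e$.
\end{lemma}

The main combinatorial step shows that little mass can arrive between far-apart vertices before the network brings them together. Stars alone would not suffice, since a new vertex can send a little mass to every member of a large cluster without creating a dense set. Shortcuts detect this case.

\begin{lemma}\label{l.mass}
At a clean moment, let $m_\Lambda$ be the mass of all scale-$\Lambda$ items recorded so far, and let $\del_\Lambda$ be the number of deleted edges of capacity $\Lambda$. Then $m_\Lambda/\Lambda=O(L^4N+L^2\del_\Lambda)$, with a constant independent of $C_1$ and $C_2$.
\end{lemma}

For $U\subseteq V$, let $\bar U$ consist of $U$ and the hubs of those stars that have at least half of their members in $U$. From now on, sums over edges include deleted edges.

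\begin{lemma}\label{l.network}
If $C_1$ is large enough, then at every clean moment:
\begin{itemize}
\item[(a)] $\sum_e\load(e)/K_e=O(L^8n)$;
\item[(b)] for each $U\subseteq V$, the created edges crossing $\bar U$ have total capacity at most $(\kappa+6)W$, where $W=\sum_t\tilde w_t(\partial U)$ is summed over the arrival steps so far.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Sigma$ be the sum in (a). By \eqref{e.scale} and Lemma~\ref{l.route}, a unit of scale-$\Lambda$ mass adds at most $4\sigma\rho/\Lambda$ to $\Sigma$ on arrival. It adds at most $\rho/\Lambda$ through a shortcut. Pairs too close to be recorded have total weight at most $T\lambda$ and add at most $\sigma$. Summing Lemma~\ref{l.mass} over the $L+1$ scales gives $\Sigma\le C(L^8N+L^5\sum_\Lambda\del_\Lambda)$, with $C$ independent of $C_1$. Lemma~\ref{l.clean} gives $\sum_\Lambda\del_\Lambda\le\Sigma/(\kappa-1)$. Taking $C_1=2C+1$ proves (a).

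A star on $A$ has $\min\{|A\cap U|,|A\setminus U|\}$ crossing spokes. By accuracy, their capacity is at most the mass the star spends across $U$. All crossing spokes therefore have total capacity at most $W$, and total load at most $(\kappa+4)W$.

Suppose a shortcut $\{v,z\}$ crosses $U$. Each item $\{u,v\}$ spent on it either crosses $U$ or adds its mass to a crossing spoke on its path from $u$ to $z$. The crossing shortcuts thus have total capacity at most $W+(\kappa+4)W$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.regret}]
Let $T'$ be the last round $t$ that starts at a clean moment and has $|\xi_{r,a}|\le\alpha/4$ for all $r\le t$ and all $a$. Put $T'=0$ if there is no such round. By Lemma~\ref{l.clean}, \eqref{e.tail} and \eqref{e.param}, $\Pr[T'<T]\le2T^{-2}$. The rounds after $T'$ therefore contribute $O(1)$ to the expected regret.

Let $u_a=1$ if arc $a$ leaves $\bar U^*$, and $u_a=0$ otherwise. A unit flow from $i$ to $\bot$ sends net flow $\one[i\in U^*]$ out of $\bar U^*$. Hence $X_t(u)=\one_{U^*}$ in every round, however the flows change.

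\emph{One round.} Let $t\le T'$, and suppose that $|\xi'_{t,a}|\le\alpha/4$ for all $a$. Since $\ln\psi$ is $1$-Lipschitz, $|y'_{t,a}-y_{t,a}|\le\alpha y_{t,a}$ and $y_{t,a}\le2y'_{t,a}$. So Lemma~\ref{l.minorant}(ii) applies to $x'=X_t(y'_t)$, and
\[
6\Gamma\ip{w_t}{D_t}=6\Gamma\alpha\sum_ay_{t,a}c_{t,a}\le\beta\sum_ay'_{t,a}c_{t,a}.
\]
Combining this with \eqref{e.round} and with Lemma~\ref{l.minorant}(i) at $U^*$ gives
\begin{equation}\label{e.step}
\E_{\tau_t}f_t(S_t)-f_t(S^*)\le\sum_a(y'_{t,a}-u_a)\ell_{t,a}+J_t+\frac1T,\qquad J_t=\beta\sum_au_ac_{t,a}-w_t(\partial U^*).
\end{equation}

Condition on all randomness except $\xi'$ and the thresholds. Because the functions are fixed in advance, this fixes $T'$, the networks and all $\ell_{t,a}$, and it leaves the law of $\xi'$ unchanged. Our supposition on $\xi'_t$ fails with probability at most $3T^{-8}$, and both sides of \eqref{e.step} are always $O(T)$ in absolute value. Thus \eqref{e.step} holds in conditional expectation, up to $O(1/T)$. In that expectation $y'_{t,a}$ becomes $\bar\psi(s_{t,a})$, where $\bar\psi(s)=\E\psi(s+\xi')$ is the same function for all $t$ and $a$.

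\emph{One arc.} The function $\bar\psi$ is $1$-Lipschitz with values in $[0,1]$. Let $\Psi(s)=\int_0^s\bar\psi$. By \eqref{e.tail}, for every $s$,
\[
\Psi(s)\le\int_0^\infty\bar\psi\le2T^{-3},\qquad\Psi(s)-s\le\int_{-\infty}^0(1-\bar\psi)\le3\ln T+\E|\xi'|\le4L.
\]
Also $(s'-s)\bar\psi(s)\le\Psi(s')-\Psi(s)+(s'-s)^2/2$. Telescoping yields
\[
\sum_{t\le T'}\big(\bar\psi(s_{t,a})-u_a\big)\ell_{t,a}\le\beta K_a\big(2T^{-3}+4Lu_a\big)+\sum_{t\le T'}\frac{\ell_{t,a}^2}{2\beta K_a}.
\]
Sum over the at most $3T$ arcs that have appeared by the start of round $T'$. Since $K_a=O(\lambda LT)$, the $T^{-3}$ terms total $O(\beta\lambda)$. By \eqref{e.sens}, the squared terms total $O(L^2T/(\beta\lambda))$.

\emph{The cut of $S^*$.} Both $J_t$ and the event $t\le T'$ are determined before $\omega_t$ is drawn. We may therefore replace $J_t$ by $\omega_tJ_t/q$ in expectation. The quantity $\omega_tc_{t,a}/q$ is exactly the load that the arrival step adds to the edge of $a$. Evaluate loads just after the arrival step of round $T'$, which is a clean moment, and let $W=\sum_{t\le T'}\tilde w_t(\partial U^*)$. We obtain
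\[
\E[\Reg(T)]\le O\Big(1+\beta\lambda+\frac{L^2T}{\beta\lambda}\Big)+\E\Big[\beta\sum_{e\text{ crossing }\bar U^*}\big(4LK_e+\load(e)\big)-W\Big].
\]
By Lemma~\ref{l.network}(a), the ground edges contribute $O(\beta\lambda L^8n)$. By Lemmas~\ref{l.clean} and~\ref{l.network}(b), the created edges contribute at most $\beta(4L+\kappa+4)(\kappa+6)W=W$, which cancels. The regret is thus $O(\beta\lambda L^8n+L^2T/(\beta\lambda))$. Substituting $\beta\lambda=\Theta(L^{16}/\eps+L^{-3}\sqrt{T/n})$ finishes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

Standard arguments give the lower bound, using only modular functions.

\begin{theorem}[Lower bound]
If $\delta\le\eps/10$, every $(\eps,\delta)$-differentially private learner has expected regret $\Omega(\min\{T,\sqrt{nT}+n/\eps\})$ on some fixed sequence.
\end{theorem}
\begin{proof}
Let $k=\lfloor1/\eps\rfloor$. Split the first $\min\{T,nk\}$ rounds into at most $n$ blocks of length at most $k$. In block $i$ use $f_t(S)=s_i\one[i\in S]$, with independent uniform signs $s_i$, and afterwards use $f_t=0$. For $t$ in block $i$, let $p_\pm=\Pr[i\in S_t\mid s_i=\pm1]$. Group privacy gives $p_-\le e(p_++k\delta)$. The expected regret of the round is $(p_++1-p_-)/2\ge(1/e-1/10)/2$. This proves the bound $\Omega(\min\{T,n/\eps\})$.

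For $T\ge n$, use $n$ blocks of length $\lfloor T/n\rfloor$ and a fresh sign in each round. Every learner has expected cost zero, while the best set has expected cost $-\Omega(\sqrt{nT})$, as in \cite{HK}. The larger of the two bounds gives the claim.
\end{proof}

\section{Bandit Setting}

A single value of $f_t$ does not let us compute the graph $w_t$, so \bandit{} works directly with gradient estimates. Let $\clip$ be the coordinatewise projection onto $[0,1]^n$, and set
\[
\gamma=\Big(\frac{n^2+n^{3/2}/\eps}T\Big)^{1/3},\qquad\eta=\frac n{\gamma T},\qquad a=3\gamma L.
\]
We assume $a\le1$, since otherwise the regret bound below is trivial. The algorithm draws its noise from the following distribution.

\begin{lemma}\label{l.noise}
Given at most $T$ vectors $v_j\in\R^n$ with $\|v_j\|_2\le1$, there is a probability density $\nu$ on $\R^n$ such that $\nu(z+sv_j)\le e^{|s|}\nu(z)$ for all $z,s,j$, and $\E_{Z\sim\nu}\|Z\|_\infty=O(L)$.
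\end{lemma}

\begin{algorithm}[ht]
\caption{\bandit}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Let $G_t$ be the sum of the releases for the dyadic decomposition of $[t-1]$.
\State Set $x_t=\clip(-\eta G_t)$ and draw $\tau_t$ uniformly from $[-a,1+a]$.
\State Put each $i$ in $S_t$ independently with probability $p_{t,i}=1/(1+e^{(\tau_t-x_{t,i})/\gamma})$.
\State Play $S_t$. Set $\chi_t=(1+2a)(\one_{S_t}-p_t)/\gamma$ and $\hat g_t=f_t(S_t)\chi_t$.
\For{each dyadic interval $I$ ending at $t$}
\State Draw $Z_I$ from Lemma~\ref{l.noise} for the vectors $\gamma\chi_r/(3\sqrt n)$, $r\in I$.
\State Release $\sum_{r\in I}\hat g_r+\frac{6L\sqrt n}{\gamma\eps}Z_I$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\Phi_t(x)=\E\hat f_t(x+\gamma\zeta)$, where $\zeta$ has independent standard logistic coordinates. This function is convex, and $\|\nabla\Phi_t\|_1\le4$ by (S4). Write $\E_t$ for expectation given everything before round $t$.

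\begin{lemma}\label{l.est}
In each round, $\|\E_t\hat g_t-\nabla\Phi_t(x_t)\|_\infty\le4T^{-3}$ and $\E_t\|\hat g_t\|_2^2\le3n/\gamma$. Moreover,
\[
\E_tf_t(S_t)-f_t(S^*)\le\Phi_t(x_t)-\Phi_t(\one_{S^*})+O(\gamma L).
\]
\end{lemma}

\begin{theorem}[Privacy guarantee]
\bandit{} is $\eps$-differentially private.
\end{theorem}
\begin{proof}
Fix a transcript of all thresholds, sets and releases. It determines every $\chi_r$ and every noise density. The conditional laws of the thresholds and sets do not depend on the input. Changing $f_t$ shifts at most $L$ interval sums, each by $s\chi_t$ with $|s|\le2$. By Lemma~\ref{l.noise}, each of the corresponding densities changes by a factor of at most $e^{\eps/L}$.
\end{proof}

\begin{theorem}[Regret guarantee]
For every fixed sequence of submodular functions $f_t:2^{[n]}\to[-1,1]$, \bandit{} satisfies
\[
\E[\Reg(T)]=O\Big(L^3\big(n^2+n^{3/2}/\eps\big)^{1/3}T^{2/3}\Big).
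\]
\end{theorem}
\begin{proof}
Let $\bar x_t=\clip(-\eta\sum_{r<t}\hat g_r)$. These are the iterates of Follow the Regularized Leader on $[0,1]^n$ with regularizer $\|x\|_2^2/(2\eta)$. For every realization they satisfy \cite{SS}
\[
\sum_t\ip{\hat g_t}{\bar x_t-\one_{S^*}}\le\frac n{2\eta}+\eta\sum_t\|\hat g_t\|_2^2.
\]
Convexity gives
\[
\Phi_t(x_t)-\Phi_t(\one_{S^*})\le\ip{\nabla\Phi_t(x_t)}{\bar x_t-\one_{S^*}}+4\|x_t-\bar x_t\|_\infty,
\]
and Lemma~\ref{l.noise} gives $\E\|x_t-\bar x_t\|_\infty=O(\eta L^3\sqrt n/(\gamma\eps))$. Since $\bar x_t$ is determined before round $t$, Lemma~\ref{l.est} yields
\[
\E[\Reg(T)]=O\Big(\gamma LT+\frac n\eta+\frac{\eta T}\gamma\Big(n+\frac{L^3\sqrt n}\eps\Big)\Big)=O(L^3\gamma T).\qedhere
\]
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{The Local Graph Minorant}

We first prove a dual statement. Let $F$ be normalized, and let $\mu_U\ge0$ be weights on the subsets of $V$. For $h\in B(F)$ define
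\[
\Delta(h)=\sum_U\mu_U\big(F(U)-h(U)\big)\ge0,\qquad d_\mu(i,j)=\sum_U\mu_U|\one_U(i)-\one_U(j)|.
\]
The identity in (S4) gives $\|h\|_1\le12$ on $B(F)$.

\begin{lemma}\label{l.dual}
Let $\Gamma=80L\ln(2T^2)$. If $|z_i-z_j|\le\min\{d_\mu(i,j),T^3\}$ for all $i,j$, then all $h,h'\in B(F)$ satisfy
\[
\ip{h-h'}z\le\Gamma\big(\Delta(h)+\Delta(h')\big)+1/T.
\]
\end{lemma}
\begin{proof}
\emph{Pushing to a face.} Let $Q$ be a face of $B(F)$, let $v\in\mathbb Z^V$, and let $Q'$ be the face of $Q$ that maximizes $\ip\cdot v$. Every $h\in Q$ can be \emph{pushed} to a point
\[
h^+=h+\sum m_{ij}(e_i-e_j)\in Q',\qquad m_{ij}\ge0,
\]
using only pairs for which $v_i>v_j$ and $e_i-e_j$ is parallel to an edge of $Q$. For a vertex $h$, follow a strictly improving edge path and use (S3). For other points, take convex combinations. The \emph{amount} $m=\sum m_{ij}$ satisfies $\|h^+-h\|_1\le2m$. By integrality, $m\le\ip{h^+-h}v$.

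\emph{One scale.} Let each set $U$ arrive according to an independent Poisson process of rate $\mu_U$. Let $\mathcal P_s$ partition $V$ into the classes that no set arriving by time $s$ separates. We claim that
\begin{equation}\label{e.part}
\E\sum_{A\in\mathcal P_s}|h(A)-h'(A)|\le6s\big(\Delta(h)+\Delta(h')\big).
\end{equation}
Put $x=\sum_U\mu_U\one_U$, so that $\Delta(h)$ is a constant minus $\ip hx$. Let $v_i=\lfloor sx_i+\vartheta\rfloor$, for a single independent uniform $\vartheta\in[0,1]$. Then $\E v=sx$. Push $h$ to a point $h_0$ of the face $Q_0$ that maximizes $\ip\cdot v$. By (S2), the expected amount is at most
\[
\E\ip{h^x-h}v=s\big(\Delta(h)-\Delta(h^x)\big)\le s\Delta(h).
\]
Also $\Delta(h_0)\le\Delta(h)$, because $v_i>v_j$ implies $x_i>x_j$.

Whenever a set $U$ arrives at a time $r\le s$, replace the current face by its face that maximizes $\ip\cdot{\one_U}$, and push the current point there. Call the results $Q_r$ and $h_r$. The amount is at most $F(U)-h_{r-}(U)$, so amount accrues at expected rate at most $\E\Delta(h_r)$. An edge direction $e_i-e_j$ of $Q_0$ has $v_i=v_j$, and hence $|x_i-x_j|\le1/s$. A push of amount $m$ therefore raises $\Delta$ by at most $m/s$. It follows that
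\[
\E\Delta(h_r)\le\Delta(h)+\frac1s\int_0^r\E\Delta(h_{r'})\,dr',
\]
and Gr\"onwall's inequality gives $\E\Delta(h_r)\le e^{r/s}\Delta(h)$. The total expected amount, including the first push, is at most $es\Delta(h)$. Thus $\E\|h_s-h\|_1\le6s\Delta(h)$.

The faces do not depend on $h$, so the same construction takes $h'$ to a point $h'_s\in Q_s$. Each edge of $Q_s$ is orthogonal to $\one_U$ for every set $U$ that has arrived. Its direction is therefore $e_i-e_j$ with $i,j$ in one class of $\mathcal P_s$. Hence $h_s(A)=h'_s(A)$ for every class $A$, and \eqref{e.part} follows.

\emph{All scales.} Let $l=\ln(2T^2)$. With probability at least $3/4$, every pair with $d_\mu(i,j)>0$ is separated by time $l/d_\mu(i,j)$. On this event, the classes of $\mathcal P_{l/r}$ have $d_\mu$-diameter at most $r$, for all $r>0$.

Put $r_k=2^{-k}T^3$. For $1\le k\le5L$, define $z^k$ on each class of $\mathcal P_{l/r_k}$ as the value of $z$ at one member of that class. Let $z^0$ be constant, equal to one coordinate of $z$. The partitions are nested. So on the event, $z^k-z^{k-1}$ is constant on the classes of $\mathcal P_{l/r_k}$ and is bounded by $2r_k$. Since $h(V)=h'(V)$,
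\[
\ip{h-h'}z\le\sum_{k=1}^{5L}2r_k\sum_{A\in\mathcal P_{l/r_k}}|h(A)-h'(A)|+24r_{5L}.
\]
The last term is at most $1/T$. By \eqref{e.part}, the expectation of the double sum given the event is at most $\frac43\cdot5L\cdot12l\,(\Delta(h)+\Delta(h'))$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.minorant}]
Let $(g,w)$ maximize $\ip gx+2\Gamma\ip wD$ subject to (i), $g(V)=0$ and $w\ge0$. This linear program is feasible. Any feasible $g$ lies in $B(F)$, so $\|g\|_1\le12$. Averaging (i) over a uniformly random $U$ gives $\|w\|_1\le12$. An optimum therefore exists.

By duality there are $\mu_U\ge0$ such that $\sum_U\mu_U\one_U-x$ is a constant vector, $d_\mu\ge2\Gamma D$, and $\sum_U\mu_UF(U)$ equals the optimal value $\mathrm{opt}$. Hence $\Delta(h)=\mathrm{opt}-\ip hx$ on $B(F)$. In particular, $\Delta(g)=2\Gamma\ip wD$.

Given $x'$ as in (ii), choose $h\in B(F)$ with $\ip h{x'}=\hat F(x')$, and put $r=\ip{h-g}{x'-x}$. Then
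\begin{equation}\label{e.gap}
0\le\hat F(x')-\ip g{x'}=\Delta(g)-\Delta(h)+r.
\end{equation}
So $\Delta(h)\le\Delta(g)+r$. Since $2\Gamma\le T$, Lemma~\ref{l.dual} applies to $z=2\Gamma(x'-x)$ and gives $2\Gamma r\le\Gamma(2\Delta(g)+r)+1/T$. Thus $r\le2\Delta(g)+1/T$. As $\Delta(h)\ge0$, the right side of \eqref{e.gap} is at most $3\Delta(g)+1/T$, which is (ii).
\end{proof}

\subsection{The Network}

\begin{proof}[Proof of Lemma~\ref{l.clean}]
Consider the execution up to a clean moment. Stop is always available, so an accurate shortcut or deletion has score at least $-1/4$. This proves the last sentence of the lemma.

An accurate star spends mass at least $\Lambda$ at each member, and so at least $\Lambda|A|/2$ in all. Each created edge therefore accounts for at least $\lambda$ of spent mass. By \eqref{e.param}, a round brings mass at most $\lambda/4$, and each item is spent at most twice. So at most $T/2$ edges have been created. Since $N\le T/2$, no move is withheld.

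Initially, and after an accurate Stop, every available score is at most $1/4$. By \eqref{e.param}, an arrival step raises each score by at most $1/4$. Moves never increase $\inm_\Lambda$, which proves the first bound.

The quantity $\tom_\Lambda(v,z)$ increases only when a qualifying item $\{u,v\}$ arrives. At that time $d(v,z)\ge d(u,v)-\rho/\Lambda>\rho/\Lambda$. The shortcut was therefore available just before the arrival step, with score at most $1/4$. This proves the second bound.

After an arrival step, every deletion score is at most $1/2$. Loads otherwise increase only through shortcuts. A drawn shortcut has score at most $1/2$, so by its accuracy all deletion scores are at most $3/4$ beforehand. It adds at most $5/2$ to each of them. This proves the third bound.

It remains to bound the probability that a draw made at a clean moment is inaccurate. There are at most $T^3$ moves other than stars, and each inaccurate one has probability at most $e^{-\theta/4}\le T^{-8}$.

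Write $\phi_\Lambda(A)$ for the star score, with value $0$ on singletons. An inaccurate star splits as $A=A'\sqcup S$, where $1\le|S|\le|A'|$ and the unspent mass between the parts is below $\Lambda|S|$. Binary entropy satisfies $H(p)\ge2p$ for $p\le1/2$, so
\[
|A|\log_2|A|-|A'|\log_2|A'|-|S|\log_2|S|\ge2|S|.
\]
Together with $\phi_\Lambda(S)\le1/2$, this gives $\phi_\Lambda(A)\le\phi_\Lambda(A')-|S|/2$. Let $Z\ge1$ be the normalizing constant of the draw. The inaccurate stars have total probability at most
\[
\frac1Z\sum_{\Lambda}\sum_{A'\ne\emptyset}e^{\theta\phi_\Lambda(A')}\sum_{S\ne\emptyset}e^{-\theta|S|/2}\le\big(1+(L+1)N\big)\cdot2Ne^{-\theta/2}\le T^{-5}.
\]
A union bound over at most $3T$ draws completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.mass}]
Fix the clean moment, and consider only items, stars and shortcuts of scale $\Lambda$. Say that an edge \emph{survives} if it is present at this moment. By Lemma~\ref{l.clean}, at all times so far,
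\begin{equation}\label{e.sparse}
\inm_\Lambda(A)\le\Lambda L|A|\qquad\text{for all }A\subseteq V.
\end{equation}
In particular, the items not spent on a star have mass at most $\Lambda LN$.

The surviving shortcuts contain no cycle of length at most $\rho+1$, because the last edge of such a cycle would not have been available. A graph on $N$ vertices with more than $2N$ edges has a subgraph of minimum degree at least three, and hence a cycle of length at most $2\log_2N+2\le\rho$. So at most $2N+\del_\Lambda$ shortcuts were created. They spent mass at most $\frac52\Lambda(2N+\del_\Lambda)$.

It remains to bound the items that were spent on a star but not on a shortcut. We assign a center to each star and charge these items to changes of centers.

\emph{Centers.} Let $A_1,A_2,\dots$ be the member sets of the stars, in order of creation. Put $R=4L$, so that $\rho=4R$. For $0\le r\le2R$, let $\Ball_k(v,r)$ be the set of vertices of $V$ reachable from $v$ along at most $2r$ surviving spokes of the first $k$ stars. Given a ranking of $V$, let $z_{k,r}(v)$ be the lowest-ranked vertex of this ball.

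There is a ranking for which every sequence $k\mapsto z_{k,r}(v)$ and every sequence $r\mapsto z_{k,r}(v)$ takes at most $R$ values. To see this, choose the ranking uniformly. The number of distinct minima along a nested family of sets is stochastically dominated by the number $Y$ of records in a random permutation of length $N$. Since $\E2^Y=\prod_{i\le N}(1+1/i)=N+1$, one sequence fails with probability at most $(N+1)2^{-R}<T^{-2}$. There are at most $T^2$ sequences. Fix a good ranking. Ranks only decrease along each sequence, so no sequence returns to an earlier value.

Suppose some member $s\in A_k$ has a surviving spoke in star $k$. Among the $R+1$ radii $0,2,\dots,2R$, two consecutive ones, say $r-1$ and $r+1$, satisfy $z_{k,r-1}(s)=z_{k,r+1}(s)$. Call this vertex $z_k$. Every member $v$ whose spoke in star $k$ survives has
\[
\Ball_k(s,r-1)\subseteq\Ball_k(v,r)\subseteq\Ball_k(s,r+1),
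\]
and hence $z_{k,r}(v)=z_k$. If no spoke of star $k$ survives, choose $z_k\in V$ arbitrarily.

\emph{Changes.} Call a triple $(v,k,z)$ a \emph{change} in either of two cases:
\begin{itemize}
\item $z=z_{k,r}(v)\ne z_{k-1,r}(v)$ for some $r$;
\item $v\in A_k$, its spoke in star $k$ was deleted, and $z=z_k$.
\end{itemize}
The number of changes is $X\le(2R+1)RN+\del_\Lambda$.

Take a remaining item. Suppose that it arrived when $k_0$ stars had been created, and was spent on star $k>k_0$. Call an endpoint $v$ \emph{settled} if $z_k\in\Ball_{k_0}(v,2R)$. A settled endpoint was within distance $\rho/\Lambda$ of $z_k$ on arrival. By \eqref{e.scale}, at most one endpoint is settled.

Each unsettled endpoint $v$ has a change $(v,k',z_k)$ with $k_0<k'\le k$. If its spoke in star $k$ was deleted, take $k'=k$. Otherwise $z_{k,r}(v)=z_k\ne z_{k_0,r}(v)$ for some $r$, and we take the index at which this sequence becomes $z_k$.

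\emph{One settled endpoint.} If $u$ is settled and $v$ is not, the item $\{u,v\}$ counts toward $\tom_\Lambda(v,z_k)$ at the present moment. The pair $(v,z_k)$ occurs in a change, so there are at most $X$ such pairs. By Lemma~\ref{l.clean}, these items have mass at most $\frac52\Lambda X$.

\emph{No settled endpoint.} Assign to the item one change for each endpoint, with indices $k_0<k_1\le k_2\le k$. List all changes in order of index, and bisect the list recursively. Consider a block of $j$ changes, and the items whose two changes lie in opposite halves of this block. Let $k'$ be the index of the last change in the left half. Each of these items has $k_0<k'\le k$. So just before star $k'$ was created, all of them had arrived and none had been spent on a star. Their endpoints lie among at most $j$ vertices, and \eqref{e.sparse} bounds their mass by $\Lambda Lj$. Each level of the recursion thus contributes at most $\Lambda LX$, and there are $O(L)$ levels.

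Adding the contributions gives $m_\Lambda=O(\Lambda L^2)(L^2N+\del_\Lambda)$.
\end{proof}

\subsection{The Bandit Lemmas}

\begin{proof}[Proof of Lemma~\ref{l.noise}]
Let $P=\{y\in[-1,1]^n:|\ip y{v_j}|\le1\text{ for all }j\}$, which contains the Euclidean unit ball. Put $r=80L$ and
\[
H(z)=\max_{y\in P}\Big(\ip yz-\frac r2\|y\|_2^2\Big),\qquad\varphi(z)=(2\pi r)^{-n/2}e^{-H(z)}.
\]
The function $H$ is convex, $H(z)\ge\|z\|_2-r/2$, and $|H(z+sv_j)-H(z)|\le|s|$. So $\nu=\varphi/\int\varphi$ is a density with the required ratio bound.

On $rP$, the function $\varphi$ equals the density of $\mathcal N(0,rI)$. Let $m(s)=\int_{srP}\varphi$. A union bound over the at most $2T$ slabs that define $P$ gives
\[
1\ge m(1)\ge m(1/2)\ge1-4Te^{-r/8}\ge1-T^{-6}.
\]
Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem), so $m$ is log-concave. Hence $m(T^2)\le m(1)(1-T^{-6})^{-2T^2}\le m(1)+O(T^{-4})$.

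Now split $\int\|z\|_\infty\varphi(z)\,dz$ into three regions. The set $rP$ contributes at most $r$. The set $T^2rP\setminus rP$ contributes at most $T^2r\cdot O(T^{-4})$. Elsewhere $\|z\|_2>T^2r$ and $\varphi(z)\le e^{-\|z\|_2/2}$. In polar coordinates this region contributes $O(\int_{T^2}^\infty u^ne^{-u/2}\,du)$, which is $O(1)$ because $n\le T$. Since $\int\varphi\ge1/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.est}]
We drop the index $t$. Given $\tau$, the set $S$ has the law of $\{x+\gamma\zeta>\tau\}$. The derivative of its log-probability with respect to $x_i$ is $(\one_S(i)-p_i)/\gamma$. By (S1),
\[
\partial_i\Phi(x)=\int_\R\E\Big[f(S)\,\frac{\one_S(i)-p_i}\gamma\ \Big|\ \tau\Big]\,d\tau.
\]
The integrand is at most $2p_i(1-p_i)/\gamma=2|dp_i/d\tau|$ in absolute value, which justifies differentiating under the integral. The part of the integral over $[-a,1+a]$ equals $\E\hat g_i$. The rest is at most $4e^{-a/\gamma}\le4T^{-3}$ in absolute value. Similarly,
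\[
\E\hat g_i^2\le(1+2a)\int_\R\frac{p_i(1-p_i)}{\gamma^2}\,d\tau\le\frac3\gamma.
\]

For the last claim, note that $\tau\notin[0,1]$ has probability at most $2a=O(\gamma L)$. Given $\tau\in[0,1]$, the expected cost is $f(\emptyset)+\E\hat f(\clip(x+\gamma\zeta))$. By (S4), at any $x\in[0,1]^n$, both $\E\hat f(\clip(x+\gamma\zeta))$ and $\Phi(x)$ are within $4\gamma\E\|\zeta\|_\infty=O(\gamma L)$ of $\hat f(x)$. Finally, $f(S^*)=f(\emptyset)+\hat f(\one_{S^*})$.
\end{proof}

\end{document}
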